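# Time–Approximation Tradeoffs for Robust and Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much time is saved in robust regression by ignoring more than the allotted $k$ of $n$ rows, and in sparse regression by using more than the allotted $k$ of $n$ columns. Price, Silwal and Zhou proved that both problems remain NP-hard when the budget is relaxed by a constant factor. Recent work of Hair and Sahai raises this factor to $n^{1-\varepsilon}$.

We give a deterministic reduction from 3SAT whose budget is almost linear in the formula size, while an unsatisfiable formula forces a budget of $(1-o(1))n$. Consequently, if 3SAT with $m$ clauses needs time $2^{m^{\sigma-o(1)}}$, then a relaxation by $n^\alpha$ needs time $2^{n^{(1-\alpha)\sigma-o(1)}}$. For $\sigma=1$ this matches a simple algorithm at every $\alpha\in[0,1)$. The reduction also rules out polynomial time for a relaxation by $n/2^{O((\log\log n)^2)}$, unless NP has subexponential-time algorithms. A relaxation by $n/\log n$ is achievable in polynomial time.

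## 1 Introduction

A linear model can be sparse in two ways: it can use few features, or it can explain all but a few measurements. The first requirement leads to sparse regression and the second to robust regression. In both, the difficulty lies in selecting $k$ items out of $n$. Practical methods often select more than $k$, and it is natural to ask how the running time depends on this excess.

### 1.1 Our Results

A loss $\mathcal L$ is any function that vanishes at the zero vector and is positive elsewhere. Logarithms are binary.

**Problem 1 (Robust Regression).** Given $A\in\mathbb Q^{n\times d}$, $b\in\mathbb Q^n$ and a budget $k$, choose $x\in\mathbb R^d$ and replace at most $k$ coordinates of $Ax-b$ by zero, so as to minimize the loss of the resulting vector.

**Problem 2 (Sparse Regression).** Given $X\in\mathbb Q^{d\times n}$, $c\in\mathbb Q^d$ and a budget $k$, minimize $\mathcal L(Xw-c)$ over $w\in\mathbb R^n$ with $\|w\|_0\le k$.

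An algorithm is *$\rho$-relaxed* if it uses a budget of at most $\rho k$ and its loss is within some finite factor of the optimum for budget $k$. That factor may depend on the input. The main hardness theorem of [PSZ22] excludes polynomial-time $\rho$-relaxed algorithms for constant $\rho$, unless P = NP. We strengthen it as follows.

**Theorem 1.1.** There are a constant $C$ and a deterministic algorithm with the following behavior. The input is a 3CNF formula $\varphi$ with $m\ge C$ clauses and an integer $n$ with $\kappa\le n\le2^m$, where
$$\kappa=m\cdot2^{C\sqrt{\log m}\,(\log\log n)^{3/2}}.$$
In time $\mathrm{poly}(n)$, the algorithm outputs an integer $k\le\kappa$ and integral $A,b,X,c$ that describe one affine subspace
$$W=\{Ax-b\}=\{w:Xw=c\}\subseteq\mathbb R^n$$
such that:

- (Completeness) If $\varphi$ is satisfiable, some $w\in W$ has $\|w\|_0\le k$.
- (Soundness) Otherwise, every $w\in W$ has $\|w\|_0\ge n-n/\log n$.

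Taking $n=m^{O(1)}$ gives NP-hardness for $\rho=n^{1-\varepsilon}$, so the theorem contains that of [PSZ22]. Its additional strength is that $k=m^{1+o(1)}$ in this range, and that $n$ may be exponential in $m$.

Let $\sigma\in[0,1]$ be the infimum of all $\beta>0$ such that 3SAT with $m$ clauses can be decided in deterministic time $2^{O(m^\beta)}$. This is the *power index* of Stearns and Hunt [SH90], whose Satisfiability Hypothesis states that $\sigma=1$. Below, $O^*$ hides a polynomial in the input length.

**Theorem 1.2.** Let $K(n)\le n$ be a nondecreasing positive integer function, computable in time $\mathrm{poly}(n)$, with $K(n+1)\le2K(n)$ and $\log K(n)=\omega((\log\log n)^3)$. For $0<\beta<\sigma$, neither problem has a deterministic $(n/K)$-relaxed algorithm running in time $O^*(2^{O(K^\beta)})$.

For the $L_2$ loss, a folklore algorithm is $(n/K)$-relaxed and takes time $O^*(4^K)$; see Section 4. So if $\sigma=1$, the best running time for $\rho=n^\alpha$ is
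$$2^{n^{1-\alpha\pm o(1)}}\qquad\text{for every fixed }0\le\alpha<1.$$

The Exponential Time Hypothesis (ETH) implies $\sigma=1$, but we do not assume it. Hair and Sahai [HS26] mention recent refutations of ETH, which we have not examined. A $2^{o(m)}$-time algorithm is by itself compatible with $\sigma=1$, and our theorems hold whatever the value of $\sigma$. The next one needs only $\sigma>0$.

**Theorem 1.3.** If $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$, then for some constant $C'$ neither problem has a deterministic polynomial-time $\rho$-relaxed algorithm with
$$\rho=n/2^{C'(\log\log n)^2}.$$

The folklore algorithm achieves $\rho=n/\log n$ in polynomial time. We leave open the gap between $\log n$ and $(\log n)^{O(\log\log n)}$.

The proof has two parts. The first encodes $\varphi$ by an almost linear number of tables of real numbers, related by linear equations. A satisfying assignment puts one nonzero entry in each table, whereas an unsatisfiable formula forces many tables to have many nonzero entries. These tables are far too large to write down. The second part, which is the main new ingredient, shrinks each table until its size is close to the number of nonzero entries that we wish to force. It repeatedly hashes part of each table index into a shared register. Hashes of different parts commute, and this lets us recover a sparse table from sparse hashed copies of it.

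### 1.2 Prior Works

**Robust regression.** With zero loss, robust regression asks for the fewest violated equations in a linear system. Arora, Babai, Stern and Sweedyk [ABSS97] showed that constant factors are NP-hard and that the factor $2^{\log^{1-\varepsilon}n}$ is hard under quasipolynomial reductions. Price, Silwal and Zhou [PSZ22] formulated the bicriteria problem studied here. We use their observation that the two regression problems correspond to two descriptions of one affine subspace.

**Sparse regression.** Foster, Karloff and Thaler [FKT15] obtained the factor $2^{\log^{1-\varepsilon}n}$ even with additive error. The closest work to ours is that of Hair and Sahai [HS26]. They show that the minimum distance of a code over any field is NP-hard to approximate within $n^{1-\varepsilon}$. This transfers to sparse regression by fixing each coordinate to $1$ in turn. Their theorem is stated for fixed $\varepsilon$, with a sparsity that is an unspecified polynomial in the formula size, so it implies neither Theorem 1.2 nor Theorem 1.3.

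Section 2.2 uses their scheme: tables on the points, lines and planes of a grid, restrictions that rarely collide, and transport of one label along coordinate paths. Our version starts from a short PCP and tolerates deleted tables. Tables with signed weights go back to [DKRS03], and related gluing arguments appear in list agreement testing [GK22].

**Other sparse optimization problems.** Building on a result of OpenAI, Song [Son26] proved NP-hardness within $n^{1-\varepsilon}$ for the binary nearest codeword problem. In Gao's refinement [Gao26], the weight bound in the satisfiable case is at least quadratic in the formula size. Running-time bounds of $n^{\Omega(k)}$ were derived for constant approximation factors over finite fields, from Gap-ETH [Man20] and from ETH [GLZ26]. The shape of our tradeoff parallels the one for independent set in [CLN13].

## 2 Bicriteria Hardness of Approximation

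This section proves Theorem 1.1. Put $T=\lceil\log n\rceil$, which we may assume exceeds any given constant. Let $q=2^{50\lceil\log T\rceil}$ and $\Sigma=\mathbb F_q$, and call elements of $\Sigma$ *words*. Let $Z=\mathbb F_{2^t}$, where the integer $9\le t\le T$ is chosen at the end. Between finite vector spaces, "linear" means $\mathbb F_2$-linear.

### 2.1 Diagrams and Lossless Families

A *table* on a finite set is a real-valued function $\mu$ on it. A map $\pi$ sends $\mu$ to the table $\pi\mu$ defined by $(\pi\mu)(v)=\sum_{\pi(x)=v}\mu(x)$.

**Definition 2.1.** A map from $Z\times\Sigma^L$ to itself is *admissible* if it has the form
$$(z,u)\mapsto\Big(z+\sum_{j=1}^L f_j(v_j),\ P'\big(g_1(v_1),\dots,g_L(v_L)\big)\Big),\qquad v=Pu.$$
Here $P,P'$ are linear, while $f_j:\Sigma\to Z$ and $g_j:\Sigma\to\Sigma$ are arbitrary. Such a map has a description of size $\mathrm{poly}(L,T)$.

A *diagram* of width $L$ is a directed multigraph, with loops allowed, whose arrows are labeled by admissible maps. Its nodes and arrows are its *objects*. A *solution* gives each node $a$ a table $\mu_a$ on $Z\times\Sigma^L$ whose entries sum to $1$, so that $\pi\mu_a=\mu_{a'}$ for each arrow $\pi:a\to a'$. The solution is *$s$-sparse* if each table has at most $s$ nonzero entries. A *subdiagram* is a set of objects that contains the endpoints of its arrows.

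**Definition 2.2.** A family $\Phi$ of maps with a common domain is *$(R,\varepsilon)$-lossless* if $\mathbb E_{\phi\in\Phi}|\phi(S)|\ge(1-\varepsilon)|S|$ whenever $|S|\le R$. An element of $S$ is *isolated* by $\phi$ if no other element of $S$ has the same image.

We use four elementary facts.

- For such $\Phi$ and $S$, the expected number of non-isolated elements is at most $2\varepsilon|S|$, because $j\le2(j-1)$ for $j\ge2$.
- Composing independent members of two lossless families adds their errors.
- A family stays lossless if we append coordinates that it neither reads nor changes.
- Every element of $\operatorname{supp}\phi\mu$ has a preimage in $\operatorname{supp}\mu$. If $\phi$ isolates $x$ in $\operatorname{supp}\mu$, then $(\phi\mu)(\phi(x))=\mu(x)$.

**Theorem 2.3 ([GUV09]; linearity is observed in [Che10]).** Let $Q,H\ge2$ be powers of two and let $d,j\ge1$. There is an $(H^j,dHj/Q)$-lossless family of $Q$ linear maps $\mathbb F_Q^d\to\mathbb F_Q^j$, computable in time $\mathrm{poly}(Q,H,d,j)$.

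The next lemma lets us apply one random map to many blocks. A similar weighted count appears in [HS26].

**Lemma 2.4.** If $\Phi$ is $(R,\varepsilon)$-lossless, then for every $j$ the maps $(x_1,\dots,x_j)\mapsto(\phi(x_1),\dots,\phi(x_j))$, $\phi\in\Phi$, form an $(R,2\varepsilon\log R)$-lossless family.

*Proof.* Form the prefix tree of a set $S$ with $|S|\le R$. At each vertex, order the children by their numbers of leaves $n_1\ge n_2\ge\cdots$, extending this sequence by zeros. Given $\phi$, mark a child if its symbol has the same image as that of an earlier sibling. Leaves whose paths contain no marked vertex have distinct images.

Among the first $i$ children, the expected number of marks is at most $\varepsilon i$, and it is zero for $i=1$. It is therefore at most $2\varepsilon(i-1)$. Summing by parts, the expected number of leaves below marked children of this vertex is at most
$$2\varepsilon\sum_i(i-1)(n_i-n_{i+1})=2\varepsilon\sum_{i\ge2}n_i.$$
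Entering a child other than the first at least halves the number of leaves, so each path does this at most $\log|S|$ times. Summing over all vertices bounds the expected loss by $2\varepsilon|S|\log|S|$. ∎

**Corollary 2.5.** Let $D\le2^T$ be a power of two. In time $\mathrm{poly}(D,T)$ we can construct linear maps $h_y:\mathbb F_2^D\to\mathbb F_2^{b_0}$, for $y\in[D]$, with $b_0\le T^{O(1)}$ and the following properties. The first bit of $h_y(u)$ is $u_y$. Applying the same $h_y$ to any number of vectors gives a $(2^T,T^{-4})$-lossless family.

*Proof.* If $D\le T^8$, take $h_y(u)=(u_y,u)$. Otherwise cut $u$ into $O(T^7)$ pieces of $d=\lfloor D/T^7\rfloor$ bits, padding the last, and regard each piece as a vector in $\mathbb F_D^d$. Output $u_y$, followed by the images of the pieces under the $y$-th map of Theorem 2.3 with $Q=D$, $H=2$ and $j=T$. By Lemma 2.4 the error is at most $2T\cdot2dT/D\le T^{-4}$. ∎

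### 2.2 A Diagram of Almost Linear Size

We start from short PCPs, combined with the standard reduction to bounded occurrences.

**Theorem 2.6 ([BS08, Din07, PY91]).** A 3CNF formula with $m$ clauses can be transformed in deterministic polynomial time into one with $M$ clauses, where $m\le M\le m(\log m)^{O(1)}$, in which each variable occurs $O(1)$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates $\Omega(M)$ of the new clauses.

Let $r=1+\lceil\sqrt{\log M/\log T}\rceil$, so that $r=O(\sqrt T)$. Let $D$ be the least power of two with $D^r\ge M$. A *face* of the grid $[D]^r$ is a string in $([D]\cup\{*\})^r$ with at most two stars, identified with the set of points that match it. Thus a face is a point, a line or a plane.

**Lemma 2.7.** For $\ell=3(2r+1)$, we can efficiently construct a list of *checks* on labelings $[D]^r\to\mathbb F_2^\ell$ such that:

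- Each check is assigned to a line and reads at most three label bits at points of that line. Each point is read by $O(r)$ checks.
- If $\varphi$ is satisfiable, some labeling passes every check. Otherwise, every labeling fails $\Omega(D^r)$ checks.

*Proof.* Take $\lfloor D^r/M\rfloor$ variable-disjoint copies of the formula from Theorem 2.6. Place their clauses at distinct points, which fills at least half of the grid. The literals then occupy slots in $[D]^r\times[3]$. Let the permutation $\tau$ cycle through the slots of each variable and fix the unused slots.

By Beneš routing [Ben65], a permutation of a product of $r+1$ finite sets is a composition of $2r+1$ permutations that each change only one coordinate. The decomposition is found by bipartite edge coloring. Write $\tau=\tau_{2r+1}\cdots\tau_1$ in this way.

Give each slot $\theta$ the bits $g_0(\theta),\dots,g_{2r}(\theta)$, and put $g_{2r+1}=g_0$. Check $g_{i-1}(\theta)=g_i(\tau_i\theta)$ for all $i$ and $\theta$, and check each clause on the bits $g_0$. A satisfying assignment extends to a labeling that passes every check.

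Conversely, suppose that a labeling fails $f$ checks. Then $g_0(\theta)\ne g_0(\tau\theta)$ for at most $f$ slots. Giving each variable the value of its first slot therefore violates $O(f)$ clauses. ∎

We now define a diagram $\mathcal D$ with one node for each face. Put $V_*=\mathbb F_2^D$, and $V_y=\mathbb F_2^{b_0}$ for $y\in[D]$. A *view* of a face $F$ is an element of
$$V_{F_1}\otimes\cdots\otimes V_{F_r}\otimes\mathbb F_2^\ell.$$
If a star in position $i$ is replaced by $y$, we *restrict* the view by applying $h_y$ along axis $i$. Restrictions along different axes commute.

A view of $F$ displays a label for each point $p\in F$: read index $p_i$ on each starred axis $i$, and index $1$ on the other grid axes. By Corollary 2.5, restriction preserves the displayed labels.

Store views in $\Sigma^L$, padded with zeros, where $L=D^2b_0^r\ell$. The diagram has two kinds of arrows, both admissible and both leaving $z$ unchanged.

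- Each restriction of one star is an arrow. It ignores the old padding and writes zero padding.
- Each check is a loop at its line. If the displayed bits fail the check, the loop overwrites them with a fixed passing pattern. Otherwise it does nothing.

In total, $\mathcal D$ has $O(r^2D^r)$ objects.

**Theorem 2.8.** If $\varphi$ is satisfiable, then $\mathcal D$ has a $1$-sparse solution. If $\varphi$ is unsatisfiable, delete any set of at most $D^{r-2}/T^2$ objects, together with the arrows incident to deleted nodes. The remaining subdiagram has no $2^T$-sparse solution.

*Proof.* For completeness, regard a passing labeling as a tensor in $(\mathbb F_2^D)^{\otimes r}\otimes\mathbb F_2^\ell$. Give each face the indicator of the restriction of this tensor, with $z=0$.

For soundness, suppose that such a solution exists. Forget $z$ and the padding, and let $S_F$ be the support of the resulting table on views of $F$. Put $S_F=\emptyset$ if $F$ was deleted. We will construct a labeling that fails $o(D^r)$ checks, contradicting Lemma 2.7.

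*Good pairs.* Call a face $F$ *intact* if the chosen set of deleted objects contains no face $G\subseteq F$ and no arrow leaving such a face. In that case $S_F\ne\emptyset$, and the table of each $G\subseteq F$ is the image of the table of $F$. If $F$ is an intact line, every view in $S_F$ passes its checks, because the support lies in the image of each loop.

Fix a set of one or two star positions. There are at least $D^{r-2}$ faces with these stars, and each chosen object spoils at most one of them. So at most a $T^{-2}$ fraction are not intact.

For $p\in F$, call $(F,p)$ *good* if $F$ is intact and restriction to $p$ isolates at least a $1-T^{-2}$ fraction of $S_F$. Restriction to a uniform point of $F$ is $(2^T,2T^{-4})$-lossless. By Markov's inequality, a uniform pair $(F,p)$ with the given stars is good with probability at least $1-5T^{-2}$.

*Transport.* Let $G,G'\subseteq F$. To *move* a view from $G$ to $G'$ through $F$, take the lexicographically first element of $S_F$ that restricts to it, and restrict that element to $G'$. If there is no such element, return the zero view.

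Fix a point $o$ and a view $v$ of $o$. For a point $p$, put
$$p^j=(p_1,\dots,p_j,o_{j+1},\dots,o_r),\qquad 0\le j\le r.$$
Define $\xi(p)$ by moving $v$ along $p^0,\dots,p^r$, where step $j$ goes through the line in direction $j$.

Now let $\lambda$ be the line through $p$ in direction $i$. Let $\lambda^j$ be the parallel line through $p^j$, and let $F^j$ be the face through $p^j$ with star set $\{i,j\}$. These faces depend only on $o$ and $\lambda$. Define $\xi(\lambda)$ by moving $v$ to $\lambda^0$ through $\lambda^0$, and then along $\lambda^0,\dots,\lambda^r$ through $F^1,\dots,F^r$.

Call $(\lambda,p)$ *consistent* if $\lambda$ is intact, $\xi(\lambda)\in S_\lambda$, and $\xi(\lambda)$ restricts to $\xi(p)$.

*Most pairs are consistent.* Choose $o,p,i$ independently and uniformly. Choose $v$ uniformly in $S_o$, or take $v=0$ if $S_o$ is empty. Each $p^j$ is uniform. Hence all $2r$ pairs $(F^j,p^{j-1})$ and $(F^j,p^j)$ are good with probability at least $1-10r/T^2$. Assume that they are.

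The elements of $S_{F^j}$ that are isolated at both $p^{j-1}$ and $p^j$ define a matching between $S_{p^{j-1}}$ and $S_{p^j}$. Both sets have size at most $|S_{F^j}|$, so the matching covers at least a $1-2T^{-2}$ fraction of each. It follows that $|S_{p^j}|\le2|S_o|$ for every $j$. Thus all but a $4r/T^2$ fraction of the choices of $v$ can be followed through all $r$ matchings. For such a choice, let $v=v_0,\dots,v_r$ be the views visited, and let $\omega_j\in S_{F^j}$ match $v_{j-1}$ to $v_j$.

Suppose that $p^{j-1}\in G\subseteq F^j$. Isolation shows that $\omega_j|_G\in S_G$. It is the only element of $S_G$ that restricts to $v_{j-1}$, since any such element has a preimage in $S_{F^j}$, and this preimage must be $\omega_j$. The same statements hold with $p^j$ and $v_j$.

By induction on $j$, the walk defining $\xi(p)$ therefore visits $v_j$, and the walk defining $\xi(\lambda)$ visits $\omega_j|_{\lambda^j}\in S_{\lambda^j}$. The line $\lambda\subseteq F^r$ is intact, so $(\lambda,p)$ is consistent.

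By averaging, we can fix $(o,v)$ so that at most a $14r/T^2$ fraction of the $rD^r$ pairs $(\lambda,p)$ are inconsistent. Give each point $p$ the label displayed by $\xi(p)$. A check assigned to $\lambda$ passes if every point that it reads is consistent with $\lambda$. So only $O(r^3D^r/T^2)=o(D^r)$ checks fail. ∎

### 2.3 Reducing the Width

We next remove a constant fraction of the words while keeping $Z$ fixed. The required hash family follows a spectral step with a smaller lossless family, in the spirit of [CRVW02]. It uses the small-bias generator of [AGHP92]: there is an explicit $f:\Sigma\to Z$ such that $|\mathbb E_u\chi(f(u))|\le t/\sqrt q$ for every nontrivial additive character $\chi$ of $Z$.

**Lemma 2.9.** Let $B$ be a positive multiple of $10$. In time $\mathrm{poly}(B,T)$ we can construct a $(2^t,1/80)$-lossless family of $T^{O(1)}$ maps $Z\times\Sigma^B\to Z\times\Sigma^{0.9B}$. Each has the form $(z,u)\mapsto(z+\sum_jf_j(u_j),Pu)$ with $P$ linear.

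*Proof.* First suppose that $B>T^2$. Leave $z$ unchanged and cut $u$ into pieces of $2T$ words, padding the last. Apply to every piece the same map from Theorem 2.3, with $Q=q$, $H=2$ and $j=T$. The output has at most $B/2+T\le0.9B$ words. By Lemma 2.4 the error is at most $8T^3/q$.

Now suppose that $B\le T^2$. Let $P$ range over the family of Theorem 2.3 with $Q=q$, $H=q^{0.9}$, $d=B$ and $j=0.9B$. This family is $(q^{0.8B},1/T)$-lossless. Put $\bar f(u)=\sum_jf(u_j)$, let $y$ range over $400$ fixed elements of $Z$, and use the maps
$$(z,u)\mapsto(z+y\bar f(u),Pu).$$

Fix $S$ with $|S|\le2^t$. Let $U_y\subseteq Z$ be the set of values that $z+y\bar f(u)$ takes more than $q^{0.8B}$ times on $S$. Then $|U_y|\le|S|q^{-0.8B}$. Call $(z,u)$ *crowded* for $y$ if $z+y\bar f(u)\in U_y$.

For $y\ne y'$, the pairs $(z,u)$ that are crowded for both correspond to edges from $U_y$ to $U_{y'}$ in the Cayley multigraph on $Z$ with the $q^B$ generators $(y+y')\bar f(u)$. Biases multiply over independent summands. So the nontrivial normalized eigenvalues of this graph have absolute value at most $(t/\sqrt q)^B\le q^{-0.48B}$. By the expander mixing lemma, the number of these edges is at most
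$$q^B\left(\frac{|U_y||U_{y'}|}{2^t}+q^{-0.48B}\sqrt{|U_y||U_{y'}|}\right)\le2|S|q^{-0.28B}.$$
Summing over $y\ne y'$, at most $|S|/400$ elements of $S$ are crowded for two or more values of $y$. The expected crowded fraction of $S$ is therefore at most $2/400$.

For a fixed $y$, group the other elements by the value of $z+y\bar f(u)$. Each group has at most $q^{0.8B}$ elements, and they have distinct $u$. A random $P$ loses at most a $1/T$ fraction of each group in expectation. The total error is at most $2/400+1/T\le1/80$. ∎

Let $L$ be a multiple of $40$, and put $\Omega=Z\times\Sigma^L$. Split the words into four blocks $I_1,\dots,I_4$ of length $B=L/4$. Let $\Phi_i$ be the family of Lemma 2.9 acting on $z$ and block $I_i$, with the last $B/10$ words of that block set to zero. It is $(2^t,1/80)$-lossless on $\Omega$.

Every $\phi\in\Phi_i$ can be written as
$$\phi(x)=x+\Delta_\phi(x_{I_i}),$$
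where the values of $\Delta_\phi$ vanish on the other three blocks. In particular, members of different families commute.

**Lemma 2.10 (Gluing).** Let $3s\le2^t$. Suppose that each member $\phi$ of the four families has a table $\nu_\phi$ on $\Omega$ with at most $s$ nonzero entries, and that
$$\psi\nu_\phi=\phi\nu_\psi\tag{1}$$
whenever $\phi$ and $\psi$ belong to different families. Then some table $\mu$ with at most $2s$ nonzero entries satisfies $\nu_\phi=\phi\mu$ for all $\phi$.

*Proof.* We remove one entry of $\mu$ at a time. Consider any tables that satisfy (1) and have supports $S_\phi$ of size at most $2^t$. Put $e_i=\mathbb E_{\phi\in\Phi_i}|S_\phi|$.

By (1), $|S_\psi|$ is at least the number of elements of $S_\phi$ that $\psi$ isolates. Hence $e_i\le2e_j$ for all $i,j$. In particular, all the tables vanish if $e_2=0$. Assume that $e_2>0$, and so $e_1>0$.

For $(\phi,\psi,\chi)\in\Phi_1\times\Phi_2\times\Phi_3$, equation (1) and commutativity give
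$$\psi\chi\nu_\phi=\phi\chi\nu_\psi=\phi\psi\nu_\chi.\tag{2}$$
Call $x_1\in S_\phi$ *matched* if $\psi\chi(x_1)$ has exactly one preimage in each of $S_\phi,S_\psi,S_\chi$, under the respective maps in (2).

The elements of $S_\phi$ isolated by $\psi\chi$ have distinct images, and by (2) each of these images has preimages in $S_\psi$ and $S_\chi$. So the number of unmatched elements is at most the total number of non-isolated elements in the three supports. Each composed family has error at most $1/40$. The expected number of unmatched elements is therefore at most
$$(e_1+e_2+e_3)/20\le e_1/4.$$
We can thus fix $\phi$, $\chi$ and $x_1\in S_\phi$ so that $x_1$ is matched for at least $3/4$ of the maps $\psi$.

For such a $\psi$, let $x_2\in S_\psi$ and $x_3\in S_\chi$ be the other two preimages. By (2), $\nu_\psi(x_2)=\nu_\phi(x_1)$.

Since $\chi$ isolates $x_1$, equation (1) gives some $x'\in S_\chi$ with $\phi(x')=\chi(x_1)$. Applying $\psi$ shows that every such $x'$ equals $x_3$. Thus $x_3$ is the unique element of $S_\chi$ with $\phi(x_3)=\chi(x_1)$, and it does not depend on $\psi$. The same argument for the other two pairs gives
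$$\psi(x_1)=\phi(x_2),\qquad\chi(x_2)=\psi(x_3).$$
The second identity shows that $x_2$ and $x_3$ agree on $I_1$.

Define $x=x_1+\Delta_\phi((x_3)_{I_1})$, which is independent of $\psi$. The added vector vanishes on $I_2$ and the characteristic is two, so
$$\psi(x)=\psi(x_1)+\Delta_\phi((x_2)_{I_1})=\phi(x_2)+\Delta_\phi((x_2)_{I_1})=x_2.$$

For every member $\theta$ of the four families, subtract $\nu_\phi(x_1)$ from the entry of $\nu_\theta$ at $\theta(x)$. This preserves (1). It removes a support element from at least $3/4$ of the tables of $\Phi_2$, and it adds at most one element to any support. So $e_2$ falls by at least $1/2$.

Starting from the given tables, the process stops after at most $2s$ steps, and all supports stay below $3s\le2^t$ in size. At the end every table is zero. Let $\mu$ be the sum of the subtracted weights, each placed at its point $x$. ∎

**Theorem 2.11.** Given a diagram $\mathcal G$ of width $L\ge4000$, we can construct a diagram $\mathcal G'$ of width at most $0.99L$, in time polynomial in $L$, $T$ and the number of objects. Each object of $\mathcal G'$ has an *owner* in $\mathcal G$, and each owner has at most $T^{O(1)}$ objects. Moreover:

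- (Completeness) If $\mathcal G$ has a $1$-sparse solution, so does $\mathcal G'$.
- (Soundness) The objects owned by members of any subdiagram $\mathcal E$ form a subdiagram $\mathcal E'$. If $\mathcal E'$ has an $s$-sparse solution and $4s\le2^t$, then $\mathcal E$ has a $2s$-sparse solution.

*Proof.* Append at most $39$ words, fixed by all arrows, so that $40$ divides the width. Solutions extend by setting these words to zero, and they restrict by forgetting them.

Next we write each arrow as a composition of $O(1)$ maps, each of which reads and changes at most two of the four blocks. The wordwise part of an admissible map, including its translation of $z$, splits into four maps on single blocks.

Regard a linear part as a $4\times4$ block matrix. Two blocks in one block column form a matrix whose rank is at most half its number of rows. An invertible operation on those two block rows therefore clears the lower block. Six such operations make the matrix block upper triangular. A block upper triangular map can be applied in place, top row first, by ten operations on at most two blocks. This expresses the linear part as a composition of $16$ maps of the required kind.

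Replace each arrow by the corresponding path. Everything built from the arrows and interior nodes of this path is owned by the original arrow. Everything built from an original node is owned by that node.

Let $\Omega_i\subseteq\Omega$ be the set where the last $B/10$ words of $I_i$ vanish. It contains the image of every member of $\Phi_i$. Deleting these words identifies $\Omega_i$ with $Z\times\Sigma^{L'}$, where $L'\le\frac{39}{40}(L+39)\le0.99L$. The diagram $\mathcal G'$ consists of the following objects.

1. For each node $a$ and each $\phi\in\Phi_i$, there is a node $(a,\phi)$ on $\Omega_i$.
2. For each node $a$ and each $\phi\in\Phi_i$, $\psi\in\Phi_j$ with $i<j$, there is a node on $\Omega_i$. It receives the arrow $\psi$ from $(a,\phi)$ and the arrow $\phi$ from $(a,\psi)$.
3. For each arrow $\pi:a\to a'$, choose a block $I_i$ that $\pi$ neither reads nor changes. There is an arrow $\pi:(a,\phi)\to(a',\phi)$ for every $\phi\in\Phi_i$.

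Under the identifications, each of these maps is a wordwise map followed by a linear map, and is therefore admissible. In item 3, $\pi$ commutes with every member of $\Phi_i$, because neither map reads $z$ and their blocks are disjoint.

For completeness, use the tables $\phi\mu_a$ in item 1 and $\psi\phi\mu_a$ in item 2.

For soundness, item 2 gives equation (1) at each node $a$ of the subdivided $\mathcal E$. Lemma 2.10 gives a table $\mu_a$ with at most $2s$ nonzero entries such that $\phi\mu_a$ is the table of $(a,\phi)$. Its entries sum to $1$. For an arrow $\pi:a\to a'$, item 3 gives
$$\phi(\pi\mu_a-\mu_{a'})=0\qquad\text{for all }\phi\in\Phi_i.$$
The difference has at most $4s\le2^t$ nonzero entries. If it had any, some $\phi$ would isolate one of them. Hence $\pi\mu_a=\mu_{a'}$. ∎

### 2.4 From Diagrams to Regression

*Proof of Theorem 1.1.* Put $E=\sqrt{\log m}\,(\log T)^{3/2}$. Since $T\le m$, the parameters of Section 2.2 satisfy
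$$r=O\big(\sqrt{\log m/\log T}\big),\qquad m\le D^r\le2^rM,\qquad\log L=O\big(\sqrt{\log m\log T}\big).$$
Apply Theorem 2.11 to $\mathcal D$ until the width is below $4000$. This takes $J=O(\log L)$ rounds. Through these rounds, each object of $\mathcal D$ owns at most $T^{O(J)}=2^{O(E)}$ final objects. Each final table has $2^tT^{O(1)}$ entries. The conditions for a solution are linear equations in these entries.

Suppose that $\varphi$ is unsatisfiable, and take any solution of the final diagram. Call an object of $\mathcal D$ *heavy* if it owns a final node with more than $2^{t-J-2}$ nonzero entries. Delete the heavy objects and the arrows incident to heavy nodes. By $J$ applications of Theorem 2.11, what remains has a $2^t$-sparse solution. By Theorem 2.8, there must be more than $D^{r-2}/T^2$ heavy objects. So the solution has at least $2^{t-J-2}D^{r-2}/T^2$ nonzero entries.

Thus there is an integer $\Gamma=2^{O(E)}$, independent of $t$, for which the linear system has these properties:

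- It has at most $m2^t\Gamma$ unknowns.
- If $\varphi$ is satisfiable, some solution has at most $m\Gamma$ nonzero entries.
- Otherwise, every solution has at least $m2^t/\Gamma$ nonzero entries.

We finish with the distance amplification of [ABNNR92]. Add unknowns constrained to be zero, until their total number $N$ is a perfect square in $[m2^t\Gamma,4m2^t\Gamma]$. A power of the Gabber–Galil graph [GG81], with loops added, gives a $g$-regular multigraph on the unknowns whose nontrivial normalized eigenvalues have absolute value at most $1/(4T\Gamma)$. Its degree $g=2^{O(E)}$ is independent of $t$.

At each vertex, use the $g$ neighboring unknowns as the coefficients of a real polynomial, and evaluate it at $1,\dots,4Tg$. This is a linear map to $n_1=4TgN$ coordinates.

In the satisfiable case, some solution is mapped to a vector with at most $4Tg^2m\Gamma$ nonzero coordinates. In the unsatisfiable case, every solution has support density at least $1/(4\Gamma^2)$. By the mixing lemma, at most a $1/(4T)$ fraction of the vertices have no neighbor in the support. At any other vertex the polynomial is nonzero, so at most a $1/(4T)$ fraction of its evaluations vanish. Hence at most $n_1/(2T)$ coordinates are zero.

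Choose $t$ to be the largest integer with $16Tgm\Gamma2^t\le n$. For a large enough $C$, the assumption $\kappa\le n$ gives $9\le t\le T$. Also $n/8<n_1\le n$. Repeat each coordinate $\lfloor n/n_1\rfloor$ or $\lceil n/n_1\rceil$ times, to obtain exactly $n$ coordinates. Let $W$ be the image of the solution set.

Completeness holds with $k=32Tg^2m\Gamma\le\kappa$. In the unsatisfiable case, every vector of $W$ has at most $n/T\le n/\log n$ zeros. If the system has no solution, then $\varphi$ is unsatisfiable, and we take $W=\{(1,\dots,1)\}$ instead.

The intermediate diagrams are stored through the descriptions of their maps, so all steps take time $\mathrm{poly}(n)$. Gaussian elimination gives both descriptions of $W$. Clearing denominators at most rescales $W$, which does not change supports. ∎

## 3 Fine-Grained Hardness

Run a $\rho$-relaxed algorithm on an instance from Theorem 1.1, and suppose that $\rho\kappa\le n/2$. If $\varphi$ is satisfiable, the optimum is zero, so the algorithm must achieve zero loss with a budget of at most $n/2$. If $\varphi$ is unsatisfiable, this is impossible. Gaussian elimination on the selected rows or columns tells the two cases apart. The algorithm therefore decides $\varphi$, and it remains to choose $n$.

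*Proof of Theorem 1.2.* Fix a rational $\gamma$ with $1<\gamma<\sigma/\beta$. For large $m$, let $n$ be the least integer with $K(n)\ge m^\gamma$. Then $K(n)\le2m^\gamma$, so $(\log\log n)^3=o(\log m)$. It follows that $\log n=m^{o(1)}$ and $\kappa=m^{1+o(1)}\le K(n)/2$.

Thus Theorem 1.1 applies, and $\rho\kappa\le n/2$ for $\rho=n/K(n)$. The assumed algorithm decides 3SAT in time $2^{O(m^{\gamma\beta})}$. This contradicts $\gamma\beta<\sigma$. ∎

*Proof of Theorem 1.3.* Since 3SAT is NP-complete, the hypothesis gives $\sigma>0$. Fix a rational $\beta$ with $0<\beta<\sigma$, and take $n=2^{\lceil m^\beta\rceil}$. Then $\log m\le\beta^{-1}\log\log n$. For a constant $C'$ and all large $m$, we have
$$2\kappa\le2^{C'(\log\log n)^2}\le n\le2^m.$$
A polynomial-time algorithm with $\rho=n/2^{C'(\log\log n)^2}$ would decide 3SAT in time $\mathrm{poly}(n)=2^{O(m^\beta)}$, a contradiction. ∎

## 4 Upper Bounds

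For comparison, we record the folklore partitioning algorithm.

**Theorem 4.1.** For the $L_2$ loss and every integer $1\le K\le n$, both problems have an $(n/K)$-relaxed algorithm that runs in time $O^*(4^K)$. Its loss is at most the optimum for budget $k$.

*Proof.* Partition the $n$ rows, or the $n$ columns, into at most $2K$ groups of size at most $n/K$. For each union of at most $k$ groups, solve the least squares problem that ignores those rows, or uses those columns. Return the best solution found. Each union has at most $kn/K$ elements. One of them contains an optimal selection, and enlarging a selection cannot increase the least squares loss. ∎
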